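# A Square-Root Law of Data Pruning for Bayesian Node Classification with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments on large graphs show that test error falls as a slow power of the number of training nodes, and that well-chosen subsets outperform random ones. They leave open whether pruning changes the exponent. We study this question for a Bayesian learner that is retrained on the kept nodes, with no weights and no knowledge of how they were chosen. We assume a correctly specified prior, a random split, and class probabilities bounded away from zero. The loss is reducible cross-entropy.

First, for every graph and prior, if random pruning to $k$ nodes has loss $O(k^{-v})$ with $0<v<1$, then a one-pass rule that reads $\ell$ labels and keeps $k$ nodes on average has loss $O(k^{-2v/(2-v)}+\ell^{-v})$. Second, this rate is exact on smooth high-dimensional tasks. Suppose that class probabilities are Lipschitz in node representations of dimension $d>2$, that random pruning has the worst-case exponent $v=2/(d+2)$, and that a constant fraction of the nodes are test nodes. For every such prior, the best possible loss is
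$$\Theta\big(k^{-2/(d+1)}+\ell^{-2/(d+2)}\big),$$
with no logarithmic factors. On these tasks, label-free pruning gains at most a constant factor. To stay within a constant factor of the full-data loss $r$, it is necessary and sufficient to keep a $\Theta(\sqrt r)$ fraction of the training nodes. The lower bound can fail for every $d<2$.

## 1 INTRODUCTION

Data pruning is attractive because it might improve a scaling law, and not just its constant. Sorscher et al. [2] demonstrated such an improvement for the perceptron. Wang et al. [1] brought the question to node classification. They observed power laws with very small exponents on three large graphs, found that good subsets are both hard and representative, and proposed a label-free ranking based on propagated features.

Their PAC-Bayesian analysis assumes that labels are drawn from class probabilities that are Lipschitz in those features. It bounds the risk of a selected subset, but it gives neither an exponent for pruning nor a lower bound. Noise makes both difficult to obtain. A hard node may simply have an unlucky label, and selecting nodes by their labels biases a learner that is unaware of the selection.

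We therefore ask three questions about the noisy setting:

(1) Can pruning always improve the exponent when the learner is left unchanged?

(2) What is the best exponent under the smoothness assumption of [1]?

(3) Can it be reached without reading the labels of discarded nodes?

We answer them for the Bayesian learner under cross-entropy loss, a random split, and class probabilities bounded away from zero. The first answer is yes. Given enough labels to choose from and a budget that holds on average, any exponent $v\in(0,1)$ can be raised to the exponent $u$ defined by
$$\frac1u=\frac1v-\frac12 .$$
The second answer is that $u$ is optimal, for every prior on a smooth class of dimension $d>2$ whose learning curve has the worst-case order for that class. For the same priors, the third answer is no.

The main difficulty is the lower bound. A subset of $k$ nodes can encode at least $k$ bits, enough to describe a model with loss $O(k^{-2/d})$. Counting subsets therefore cannot prove the bound $k^{-2/(d+1)}$. We instead bound the Rademacher complexity of the set of all predictors that pruning can make the learner produce. For $d<2$, we construct tasks on which pruning does reach $k^{-2/d}$.

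## 2 BACKGROUND AND RELATED WORKS

**Node classification.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with features $X$ and a finite label set $\mathcal Y$. A model $\theta$, such as a GNN, assigns class probabilities $\eta_\theta(y|i)$ to every node $i$. A *task* is a prior $\Pi$ over models. We draw $\theta\sim\Pi$ and then, independently given $\theta$, one label $y_i\sim\eta_\theta(\cdot|i)$ per node. Marginally, the labels need be neither independent nor identically distributed. The graph enters only through $\Pi$. We take $\Pi$ to have finite support, and no bound depends on the size of that support.

**Assumption 2.1** (Noisy labels). *There is $b>0$ such that $\eta_\theta(y|i)\ge b$ for all $\theta,i,y$. In particular, $2\le|\mathcal Y|\le1/b$.*

Let $\pi$ be an independent, uniformly random ordering of $\mathcal V$. Its first $n$ nodes form the training set, and its last $m=|\mathcal V|-n$ nodes form the test set $\mathcal V^{(\mathrm{ts})}$. Given a labeled subset $S$, the *Bayesian learner* computes
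$$\Pi_S(\theta)\propto\Pi(\theta)\prod_{j\in S}\eta_\theta(y_j|j),\qquad p_S(y|i)=\mathbb E_{\theta\sim\Pi_S}\,\eta_\theta(y|i).$$
It uses this formula however $S$ was chosen. The *loss* of a predictor $p$ computed from training labels is
$$\mathbb E\,\frac1m\sum_{i\in\mathcal V^{(\mathrm{ts})}}\mathrm{KL}\big(\eta_\theta(\cdot|i)\,\|\,p(\cdot|i)\big).$$
This is the expected test cross-entropy minus its irreducible part. A loss of $\varepsilon$ implies excess classification error at most $\sqrt{2\varepsilon}$. Our lower bounds concern cross-entropy only.

Write TV for total variation distance. For distributions $p,q$ on $\mathcal Y$ with $q\ge b$, we will repeatedly use
$$2\,\mathrm{TV}(p,q)^2\le \mathrm{KL}(p\|q)\le\sum_y\frac{(p(y)-q(y))^2}{q(y)}\le\frac2b\,\mathrm{TV}(p,q)^2. \tag{1}$$

**Neural scaling laws.** The relations among learning curves, mutual information and metric entropy are classical [3, 4]. Lemma 1 and Proposition 6 below adapt those arguments. Finzi et al. [5] recently proposed the area under a loss curve as a measure of learnable information. A corresponding area controls our subset size.

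**Data pruning.** Theory beyond [2] includes limitations of score-based rules [6], asymptotics for parametric models [7], and subset selection for particular empirical risk minimizers [8]. Inane et al. [9] prove a counting lower bound for a constructed family with deterministic labels. Bayesian coresets [10] approximate a posterior using weighted examples, whereas our subsets are unweighted.

The closest formulations come from machine teaching. Zhu [11] teaches an unsuspecting Bayesian learner in an exponential family. Ma et al. [12] obtain faster rates by selecting subsets for the Gaussian mean and for one-dimensional thresholds, and they leave general learners open. Barak-Pelleg and Berend [13] continue that line. To our knowledge, earlier work gives neither an improved exponent for every noisy Bayesian task nor a matching lower bound for a nonparametric class.

Our selection score is a Bayesian form of the reducible holdout loss of Mindermann et al. [14]. Its bookkeeping follows mistake-driven multiplicative weights [15]. Our contributions are the rate it achieves and the proof that this rate is optimal.

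## 3 THE POWER LAW OF RANDOM PRUNING

Let $T=\{\pi_1,\dots,\pi_t\}$ with $t<|\mathcal V|$, and define
$$r(t)=\mathbb E\,\mathrm{KL}\big(\eta_\theta(\cdot|\pi_{t+1})\,\|\,p_T(\cdot|\pi_{t+1})\big).$$
For $t\le n$, this is the loss of random pruning to $t$ nodes. No predictor that uses only these $t$ labels does better, because the posterior mean minimizes expected KL divergence. By exchangeability, $r$ is nonincreasing. The chain rule for mutual information gives
$$I_t:=\sum_{s=0}^{t-1}r(s)=I(\theta;y_T\mid\pi)=\mathbb E\,\mathrm{KL}(\Pi_T\|\Pi). \tag{2}$$

The exact law needs one more assumption.

**Assumption 3.1** (Smoothness in dimension $d$). *There is $a\ge1$ such that, for every $\rho\in(0,1]$, the support of $\Pi$ can be partitioned into at most $\exp(a\rho^{-d})$ cells within which $|\eta_\theta(y|i)-\eta_{\theta'}(y|i)|\le\rho$ for all $i,y$.*

This holds in the model of [1], where class probabilities are uniformly Lipschitz in the propagated features $H=(\tilde D^{-1}\tilde A)^LX$, whenever the rows of $H$ can be covered by $O(\rho^{-d})$ balls of radius $\rho$ (Appendix A.1).

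Throughout, $C$ and the constants in $O,\Omega,\Theta$ depend only on the constants in the hypotheses. They never depend on the size of the graph.

**Lemma 1.** *Under Assumptions 2.1 and 3.1, let $v=2/(d+2)$.*

*(a) The transcript $W$ of any procedure that adaptively reads at most $\ell\ge1$ labels satisfies $I(\theta;W\mid\pi)\le C\ell^{1-v}$. In particular, $r(t)\le I_t/t\le Ct^{-v}$ for $t\ge1$.*

*(b) For $t\ge1$, $\mathbb E[\mathrm{KL}(\Pi_T\|\Pi)^2]\le Ct^{2-2v}$.*

The exponent $2/(d+2)$ is attained by a linear model on hierarchical community features.

**Proposition 2.** *For every $d>0$ there are $a,c>0$ and arbitrarily large tasks with $n=m$ that satisfy Assumptions 2.1 and 3.1 with $b=1/4$, and have $r(t)\ge c(t+1)^{-2/(d+2)}$ for all $0\le t\le n$.*

All proofs are in the appendices.

## 4 DATA PRUNING WITH NOISY LABELS

### 4.1 Methods Under Comparison

**Definition 4.1** (Pruner). A pruner knows the graph, the prior and the split, but not the order of the test nodes in $\pi$. It reads at most $\ell$ training labels, possibly adaptively and at random, and returns a subset $S$ of the nodes it read. Its loss is that of $p_S$. Let $r^*(k,\ell)$ be the least loss of a pruner that always has $|S|\le k$.

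Computation is unrestricted. Methods that score every training label have $\ell=n$. Label-free rankings, such as that of [1], have $\ell=k$, as do active learners that keep every label they query.

### 4.2 Results and Findings

**Pruning improves every power law with exponent below one.**

**Theorem 3.** *Under Assumption 2.1, suppose $r(t)\le a(t+1)^{-v}$ for $0\le t\le n$, where $0<v<1$. For all $k\ge1$ and $2\le\ell\le n$, Algorithm 1 with suitable parameters reads at most $\ell$ labels, has $\mathbb E|S|\le k$, and has loss*
$$O\big(k^{-2v/(2-v)}+\ell^{-v}\big).$$

No smoothness, convexity or homophily is needed.

**On smooth high-dimensional tasks, no method does better.**

**Theorem 4** (Main theorem). *Under Assumptions 2.1 and 3.1 with $d>2$, let $v=2/(d+2)$. Suppose that, for some $c>0$, we have $m\ge cn$ and $r(t)\ge c(t+1)^{-v}$ for $0\le t\le n$. Then for all $1\le k\le\ell\le n$ with $\ell\ge2$,*
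$$r^*(k,\ell)=\Theta\big(k^{-2v/(2-v)}+\ell^{-v}\big)=\Theta\big(k^{-2/(d+1)}+\ell^{-2/(d+2)}\big).$$
*Algorithm 1 attains the upper bound. The lower bound also holds for pruners that only satisfy $\mathbb E|S|\le k$.*

The lower bound holds for each prior that satisfies the hypotheses, and not only for a worst-case prior.

**Remark 1.** Theorem 4 has three consequences for these tasks.

- Taking $\ell=k$ shows that label-free selection and active learning beat random pruning by at most a constant factor.
- Taking $\ell=n$ shows that loss $O(r(n))$ requires, and is achieved by, a retained fraction $k/n$ of order $\sqrt{r(n)}$.
- The optimal loss remains a power law in $k$ however large the pool is. The exponential scaling that [2] found for the perceptron does not occur.

## 5 OPTIMAL NODE PRUNING

### 5.1 Modelling

The pruner first trains a teacher $Q=\Pi_T$ on a random pilot set $T$ of size $t$. It summarizes the teacher by the geometric mean
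$$g(y|i)=\exp\big(\mathbb E_{\theta\sim Q}\ln\eta_\theta(y|i)\big).$$
It then builds $S$ for a student that starts again from the prior. The two parts of the principle of [1] take the following form.

**Hardness.** The score of a node is $\ln\big(g(y_i|i)/p_S(y_i|i)\big)$. A node is hard when the current student predicts its label worse than the teacher does.

**Representativeness.** Candidates arrive in random order, so the next candidate is distributed like a test node. If few candidates are hard, the student is close to the teacher on most test nodes.

These choices explain the exponent. The scores of the kept nodes sum to at most $\mathrm{KL}(Q\|\Pi)$, which is about $t\,r(t)$ on average. A score threshold $\gamma$ therefore keeps about $t\,r(t)/\gamma$ nodes at most. It leaves errors of order $\gamma$ in the class probabilities, which cost only $\gamma^2$ in loss. We can thus afford $\gamma=\sqrt{r(t)}$.

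### 5.2 Selection Algorithm

---

**Algorithm 1:** One-pass selection by reducible loss.

**Input:** Pilot size $1\le t\le n/2$, and a threshold $\gamma\ge0$ that may depend on the pilot.

1. Put the training nodes in random order $\pi_1,\dots,\pi_n$.
2. Read the labels of $T=\{\pi_1,\dots,\pi_t\}$. Compute $Q=\Pi_T$, $g$, and $K=\mathrm{KL}(Q\|\Pi)$.
3. Set $S=\emptyset$ and draw $\tau$ uniformly from $\{t,\dots,2t-1\}$.
4. For $i=\pi_{t+1},\dots,\pi_\tau$, read $y_i$ and add $i$ to $S$ if $\ln\big(g(y_i|i)/p_S(y_i|i)\big)>\gamma$.

**Output:** $S$.

---

### 5.3 Results and Analysis

*5.3.1 Guarantee for the algorithm.*

**Proposition 5.** *Under Assumption 2.1, Algorithm 1 always satisfies $\gamma|S|\le K$, and its loss is at most*
$$\frac6b\,\mathbb E\gamma^2+\frac{14}{b^2}\,\frac{I_t}{t}.$$

The choice $\gamma=I_t/k$ gives $\mathbb E|S|\le k$, and the choice $\gamma=K/k$ gives $|S|\le k$ always. If $K=0$, then $Q=\Pi$ and Jensen's inequality shows that no node is kept.

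*5.3.2 Limits of all pruners.* The first limit comes from the number of labels read.

**Proposition 6.** *Under Assumptions 2.1 and 3.1, for every $1\le t\le m$, a pruner that reads at most $\ell$ labels has loss at least $(I_t-C\ell^{d/(d+2)})/t$.*

The second limit comes from the learner. Inside a cell of width $\rho$, any $k$ labels change the relative weights of two models by a factor of at most $e^{k\rho/b}$. The scale at which $k\rho$ equals the entropy $\rho^{-d}$ is $\rho=k^{-1/(d+1)}$.

This observation is not yet a proof. The learner outputs a posterior mean, and a pruner might produce fine detail by carefully mixing models from different cells. The next lemma controls both effects together.

**Lemma 7.** *Under Assumptions 2.1 and 3.1 with $d>2$, fix $k\ge1$ and node–label pairs $(i_j,z_j)_{j\le t}$. For independent uniform signs $\sigma_j$, let*
$$R(p)=\frac1t\sum_{j=1}^t\sigma_j\,p(z_j|i_j),\qquad \omega=\frac{k^{(d-2)/(2d+2)}}{\sqrt t}.$$
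*Then, with $S$ ranging over all subsets of $\mathcal V$ with all possible labels,*
$$\mathbb E_\sigma\max_S\Big[R(p_S)-\omega\frac{|S|}k\Big]\le C\omega .$$

A family of such low complexity is easy to learn from random labels. If it contained a very accurate predictor, we could therefore beat the optimal curve $r$. This gives the following bound.

**Proposition 8.** *Under Assumptions 2.1 and 3.1 with $d>2$, for $k\ge1$ and $1\le t\le m/2$, every pruner with $\mathbb E|S|\le k$ has loss at least*
$$r(t)-C\,k^{(d-2)/(2d+2)}\,t^{-1/2}.$$

**Remark 2.** The proof of Proposition 8 also applies when the pruner is told $\theta$. It applies as well when the learner replaces $\Pi$ by any other fixed prior that satisfies the two assumptions.

### 5.4 Sensitivity Analysis

**The constant in the loss.** When $v$ is small, a factor $C$ in loss is worth a factor $C^{1/v}$ in data. A more careful pruner removes this factor when the pool is much larger than the pilot.

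**Theorem 9.** *Under Assumption 2.1, for every $1\le t<n$ and $\gamma>0$, there is a pruner with $\mathbb E|S|\le I_t/\gamma$ and loss at most*
$$\Big(1+\frac{3\sqrt\gamma}b\Big)r(t)+\frac{8\gamma^2}b+\frac{I_t}{n-t}.$$

Suppose $r(s)=\Theta((s+1)^{-v})$ with $0<v<1$, and let $t\to\infty$ with $t=o(n)$. For fixed $\epsilon>0$, take $\gamma=\epsilon\sqrt{r(t)}$. Then an average of $O(t\sqrt{r(t)}/\epsilon)$ kept nodes achieve loss $(1+O(\epsilon^2)+o(1))\,r(t)$.

**The dimension.** Dimension two is also where convex hulls start to have larger metric entropy than the sets that generate them [16]. Below that threshold, a pruner can exploit mixing.

**Proposition 10.** *For every $0<d<2$ there are $a,c,C>0$ with the following property. For every $k\ge2$, there are arbitrarily large tasks that satisfy all hypotheses of Theorem 4 except $d>2$, with $b=1/4$, and have $r^*(k,n)\le Ck^{-2/d}$.*

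**Shifted training nodes.** Suppose we add training nodes that lie outside the random split, such as older nodes, and both assumptions hold on the enlarged node set. Algorithm 1 can ignore them, and the proofs of Propositions 6 and 8 are unchanged. The law in Theorem 4 therefore persists for $\ell\le n/C$, with $n$ and $r$ still referring to the randomly split nodes.

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

For the Bayesian learner with noisy labels and a large enough pool, pruning with an average budget can always lower the reciprocal exponent $1/v>1$ by one half. On smooth tasks of dimension above two with worst-case learning curves, it can do no more, and the gain requires reading labels that are then discarded. For small $v$ the optimal exponent is about $v+v^2/2$. On these tasks, a slow power law therefore indicates little room for pruning.

Our results are statistical, and Algorithm 1 is only as efficient as posterior inference. The boundary case $d=2$ remains open. So do the corresponding laws for GNNs trained by gradient descent and for purely temporal splits.

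## A FULL THEORETICAL ANALYSIS

### A.1 Consequences of smoothness

**Lipschitz models satisfy Assumption 3.1.** The argument is from [17]. For $h=0,\dots,h_0$, take a $2^{-h}$-net of the rows of $H$ with $O(2^{hd})$ points. Record the class probabilities at these points to precision $2^{-h}$. Given the records at the previous level, each new record has $O(1)$ possible values. There are thus $\exp(O(2^{h_0d}))$ complete records. Two models with the same complete record differ by $O(2^{-h_0})$ at every node.

**Proof of Lemma 1.** Partition at scale $\rho$. Let $B$ be the cell containing $\theta$, and let $\theta_B$ be a fixed representative of it. By (1), two models in the same cell have KL divergence at most $|\mathcal Y|\rho^2/b\le\rho^2/b^2$ at every node.

(a) Let $P_{W|\theta}$ be the law of the transcript given $\theta$ and $\pi$. The chain rule for KL divergence gives
$$I(\theta;W\mid\pi)\le a\rho^{-d}+\mathbb E\,\mathrm{KL}(P_{W|\theta}\|P_{W|\theta_B})\le a\rho^{-d}+\ell\rho^2/b^2.$$
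Take $\rho=\ell^{-1/(d+2)}$.

(b) Let $\Lambda=\ln(\Pi_T(\theta)/\Pi(\theta))$. Then $0\le \mathrm{KL}(\Pi_T\|\Pi)=\mathbb E[\Lambda\mid y_T,\pi]$, so it suffices to bound $\mathbb E(\Lambda^+)^2$. Restricting the marginal likelihood to $B$ and applying Jensen's inequality gives
$$\Lambda\le\ln\frac1{\Pi(B)}+\sum_{i\in T}\xi_i,\qquad \xi_i=\mathbb E_{\theta'\sim\Pi(\cdot|B)}\ln\frac{\eta_\theta(y_i|i)}{\eta_{\theta'}(y_i|i)}.$$
By the bound on the number of cells, the first term exceeds $a\rho^{-d}+x$ with probability at most $e^{-x}$.

Given $\theta$ and $\pi$, the $\xi_i$ are independent, satisfy $|\xi_i|\le\rho/b$, and have means in $[0,\rho^2/b^2]$. Their sum therefore has second moment at most $(t\rho^2/b^2)^2+t\rho^2/b^2$. Take $\rho=t^{-1/(d+2)}$. □

### A.2 Analysis of Algorithm 1

**Proof of Proposition 5.** *Size.* Multiply the student's predicted probabilities for the kept labels, each taken just before its node was added. The product telescopes to
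$$Z_S=\mathbb E_\Pi\prod_{i\in S}\eta_\theta(y_i|i).$$
Changing measure to $Q$ and applying Jensen's inequality gives $\ln Z_S\ge\sum_{i\in S}\ln g(y_i|i)-K$. Hence the scores of the kept nodes sum to at most $K$, and $\gamma|S|\le K$. The same holds if the loop is continued through $\pi_{2t}$.

*Loss.* Condition on $\theta$, $\tau$, and the first $\tau$ nodes with their labels. These determine $S$. Both $i=\pi_{\tau+1}$ and a random test node are then uniform on the remaining nodes. The loss therefore equals $\mathbb E\,\mathrm{KL}(\eta\|p)$, where $\eta,p,q,g$ denote $\eta_\theta,p_S,p_T,g$ evaluated at $i$.

Define
$$G(y)=\ln\frac{g(y)}{p(y)},\qquad F=\sum_yG(y)\mathbf 1\{G(y)>\gamma\},\qquad J=\sum_y\big(q(y)-g(y)\big).$$
Step $\tau+1$ is a uniformly chosen step of the continued loop. By the size argument and (2),
$$\mathbb E\big[G(y_i)\mathbf 1\{G(y_i)>\gamma\}\big]\le I_t/t.$$
Every label has conditional probability at least $b$, so $\mathbb EF\le I_t/(bt)$.

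Jensen's inequality gives $g\le q$. Using (1),
$$J\le\sum_yq(y)\ln\frac{q(y)}{g(y)}=\mathbb E_{\theta'\sim Q}\mathrm{KL}(q\|\eta_{\theta'})\le\frac1b\,\mathbb E_{\theta'\sim Q}\mathrm{KL}(\eta_{\theta'}\|q).$$
Thus $\mathbb EJ\le r(t)/b$. Since $(g-p)^+\le gG^+$ and $\sum_y g(y)\le1$, we also have
$$\mathrm{TV}(q,p)=\sum_y(q(y)-p(y))^+\le J+\gamma+F.$$

Total variation is at most one, so $\mathrm{TV}(\eta,p)\le\mathrm{TV}(\eta,q)+\gamma+\min\{1,J+F\}$. By (1), the loss is at most
$$\frac6b\,\mathbb E\big[\mathrm{TV}(\eta,q)^2+\gamma^2+J+F\big]\le\frac6b\Big(\frac{r(t)}2+\mathbb E\gamma^2+\frac{r(t)}b+\frac{I_t}{bt}\Big).$$
The claim follows from $r(t)\le I_t/t$ and $b\le1/2$. □

### A.3 Lower bounds

**Proof of Proposition 6.** Let $\varepsilon$ be the pruner's loss and $W$ its transcript, including its random bits. Let $T'$ consist of the last $t$ nodes of $\pi$. Given $\theta$ and $\pi$, their labels are independent of each other and of $W$.

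Conditional mutual information is at most the expected divergence from any reference law determined by the conditioning variables. Using the reference law $\prod_{i\in T'}p_S(\cdot|i)$ gives $I(\theta;y_{T'}\mid W,\pi)\le t\varepsilon$. By exchangeability and Lemma 1,
$$I_t=I(\theta;y_{T'}\mid\pi)\le I(\theta;W\mid\pi)+t\varepsilon\le C\ell^{d/(d+2)}+t\varepsilon.\qquad\square$$

**Proof of Lemma 7.** Put $\rho=k^{-1/(d+1)}$ and $D=\rho^{-d}=k\rho$, so that $\omega=\rho\sqrt{D/t}$. Partition at scale $\rho$, with representatives $\theta_B$. For $\theta\in B$, let $Z_\theta=R(\eta_\theta)-R(\eta_{\theta_B})$. Since $R$ is linear,
$$R(p_S)\le\max_BR(\eta_{\theta_B})+\max_B\mathbb E_{\Pi_S(\cdot|B)}Z_\theta. \tag{3}$$

*Between cells.* We use Dudley's chaining. Choose partitions and representatives at scales $2^h\rho$ for $h=0,1,\dots$, ending with a single cell at the first scale that is at least one. Link each representative at level $h$ to the representative of its cell at level $h+1$.

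Level $h$ has at most $\exp(a2^{-hd}D)$ links, and each has sup norm at most $2^{h+1}\rho$. The expected maximum of $N$ centered sub-Gaussian variables with variance proxy $s^2$ is at most $s\sqrt{2\ln N}$. The final representative contributes zero in expectation. Hence
$$\mathbb E\max_BR(\eta_{\theta_B})\le\sum_{h\ge0}2^{h+1}\rho\sqrt{\frac{2a2^{-hd}D}t}=2\sqrt{2a}\,\omega\sum_{h\ge0}2^{h(1-d/2)}\le C\omega.$$
The series converges because $d>2$.

*Within cells.* For any labeled set $S$, the likelihoods of two models in the same cell differ by a factor of at most $(1+\rho/b)^{|S|}$. Therefore
$$\Pi_S(\theta|B)\le e^{\rho|S|/b}\,\Pi(\theta|B).$$
For any $\lambda>0$, Jensen's inequality now gives
$$\max_B\mathbb E_{\Pi_S(\cdot|B)}Z_\theta\le\frac{\rho|S|}{b\lambda}+\frac1\lambda\ln\sum_B\mathbb E_{\Pi(\cdot|B)}e^{\lambda Z_\theta}. \tag{4}$$

Choose $\lambda=\sqrt{tD}/(b\rho)$. The first term of (4) is then exactly $\omega|S|/k$, and the second does not depend on $S$. Since $\mathbb E_\sigma e^{\lambda Z_\theta}\le e^{\lambda^2\rho^2/(2t)}$, the second term has expectation at most
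$$\frac1\lambda\Big(aD+\frac{\lambda^2\rho^2}{2t}\Big)=\Big(ab+\frac1{2b}\Big)\omega .$$
Substituting both estimates into (3) proves the lemma. □

We next use the contraction inequality with an offset [18]. If $\phi$ is $L$-Lipschitz, then for any finite family of numbers $x_{S,j}$ in its domain and any real numbers $c_S$,
$$\mathbb E\max_S\Big[c_S+\sum_j\sigma_j\phi(x_{S,j})\Big]\le\mathbb E\max_S\Big[c_S+L\sum_j\sigma_jx_{S,j}\Big].$$

**Proof of Proposition 8.** Let $S^*$ be the pruner's output and $\varepsilon$ its loss. Denote the last $2t$ nodes of $\pi$ by $i_1,\dots,i_t,i'_1,\dots,i'_t$. They are all test nodes. For every labeled subset $S$, define
$$\widehat{\mathcal L}(S)=-\frac1t\sum_j\ln p_S(y_{i_j}|i_j),$$
and define $\widehat{\mathcal L}'(S)$ in the same way on the primed nodes. Put $\mu=2\omega/(bk)$ and
$$\widehat S\in\arg\min_S\big[\widehat{\mathcal L}(S)+\mu|S|\big],\qquad \Gamma=\max_S\big[\widehat{\mathcal L}'(S)-\widehat{\mathcal L}(S)-\mu|S|\big].$$
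These definitions imply
$$\widehat{\mathcal L}'(\widehat S)\le\widehat{\mathcal L}(S^*)+\mu|S^*|+\Gamma. \tag{5}$$

Let $\mathcal L_0=\mathbb E[-\ln\eta_\theta(y_i|i)]$ for a uniform node $i$. The minimization defining $\widehat S$ ranges over all hypothetical labelings, so $p_{\widehat S}$ depends on only $t$ real labels. By the optimality of $r(t)$, we have $\mathbb E\widehat{\mathcal L}'(\widehat S)\ge\mathcal L_0+r(t)$. Also, $\mathbb E\widehat{\mathcal L}(S^*)=\mathcal L_0+\varepsilon$. Taking expectations in (5) gives
$$r(t)\le\varepsilon+2\omega/b+\mathbb E\Gamma .$$

Swapping any pair $i_j,i'_j$ preserves the joint distribution of the sampled nodes and their labels. Symmetrization therefore gives
$$\mathbb E\Gamma\le2\,\mathbb E\max_S\Big[-\frac1t\sum_j\sigma_j\ln p_S(y_{i_j}|i_j)-\frac{\mu|S|}2\Big].$$
The function $-\ln$ is $(1/b)$-Lipschitz on $[b,1]$. Conditionally on the sampled nodes and labels, contraction and Lemma 7 bound the right-hand side by
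$$\frac2b\,\mathbb E\max_S\big[R(p_S)-\omega|S|/k\big]\le C\omega.\qquad\square$$

### A.4 The scaling laws

**Proof of Theorem 3.** We have $I_t\le at^{1-v}/(1-v)$. Take
$$t=\min\{\lfloor\ell/2\rfloor,\lfloor k^{2/(2-v)}\rfloor\},\qquad\gamma=I_t/k.$$
Then $t^{2-v}\le k^2$, so $\gamma^2\le Ct^{-v}$. Proposition 5 bounds the loss by $Ct^{-v}=O(k^{-2v/(2-v)}+\ell^{-v})$. □

**Proof of Theorem 4.** *Upper bound.* Use the same $t$ with $\gamma=K/k$. Then $|S|\le k$ always. Lemma 1 gives $\mathbb E\gamma^2\le Ct^{-v}$ and $I_t/t\le Ct^{-v}$, so Proposition 5 applies as before.

*Lower bound.* Let $\varepsilon$ be the loss of a pruner. For a large constant $C_1$, set
$$t_1=\lceil C_1\ell\rceil,\qquad t_2=\lceil C_1k^{(d+2)/(d+1)}\rceil.$$
It suffices to show that $\varepsilon=\Omega(t_j^{-v})$ for $j=1,2$. There are three cases.

- If $t_j>\min\{n,m/2\}$, then $t_j=\Omega(n)$. The predictor depends only on the $n$ training labels, so $\varepsilon\ge r(n)=\Omega(t_j^{-v})$.
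- If $t_1\le\min\{n,m/2\}$, then $I_{t_1}\ge ct_1^{1-v}$. For large $C_1$, Proposition 6 gives $\varepsilon\ge ct_1^{-v}/2$.
- If $t_2\le\min\{n,m/2\}$, use $1/2-v=(d-2)/(2d+4)$ to obtain
$$k^{(d-2)/(2d+2)}\,t_2^{-1/2}\le C_1^{-(d-2)/(2d+4)}\,t_2^{-v}.$$
For large $C_1$, Proposition 8 then gives $\varepsilon\ge r(t_2)/2=\Omega(t_2^{-v})$. □

### A.5 Removing the constant factor

**Proof of Theorem 9.** We use a potential argument in the spirit of correlation rounding [19]. Start with $Q=\Pi_T$ and $S=\emptyset$. Process $\pi_{t+1},\dots,\pi_\tau$, where $\tau$ is uniform in $\{t,\dots,n-1\}$.

At a node $i$, let $q$ and $p$ be the predictive distributions of $Q$ and $\Pi_S$. Let $Q^y$ be $Q$ updated with label $y$ at $i$, and set
$$\kappa(y)=\mathrm{KL}(Q^y\|Q),\qquad M(y)=\max\Big\{\ln\frac{q(y)}{p(y)},\,-\kappa(y)\Big\},\qquad \overline M=\sum_yq(y)M(y).$$
If $\overline M<\gamma$, skip the node without reading its label. Otherwise read $y_i$, keep $i$ if the first term attains the maximum in $M(y_i)$, and replace $Q$ by $Q^{y_i}$.

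Each decision to read depends only on the order and on labels already read. Hence $Q$ is always the true conditional law of $\theta$ given what has been observed, and the next label has conditional law $q$.

*Size.* Let $\Phi=\mathrm{KL}(Q\|\Pi_S)$ and $\psi(y)=\mathbb E_{Q^y}\ln(Q/\Pi_S)$. After label $y$ is read, the new potential is $\psi(y)+\kappa(y)$ if the node is dropped, and $\psi(y)-\ln(q(y)/p(y))$ if it is kept. Under our rule it equals $\psi(y)-M(y)$.

Since $\sum_yq(y)Q^y=Q$, each read decreases $\Phi$ by $\overline M$ in conditional expectation. Initially $\mathbb E\Phi=I_t$, and $\Phi$ is always nonnegative. Continuing the loop through $\pi_n$, we obtain
$$\mathbb E\sum_{\text{steps}}\overline M\,\mathbf 1\{\overline M\ge\gamma\}\le I_t. \tag{6}$$
In particular, $\mathbb E|S|\le I_t/\gamma$.

*Loss.* As in Appendix A.2, evaluate the loss at $\pi_{\tau+1}$. Put
$$\iota=\sum_yq(y)\kappa(y)=\mathbb E_Q\mathrm{KL}(\eta_\theta\|q),\qquad\delta=\mathrm{TV}(q,p).$$
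The student's conditional loss is $\iota+\mathrm{KL}(q\|p)$. We have $\mathbb E\iota\le r(t)$, because the teacher has seen at least the pilot.

Choosing the first term of $M(y)$ for every $y$ gives $\overline M\ge\mathrm{KL}(q\|p)\ge2\delta^2$. Choosing it only when $q(y)>p(y)$ gives $\overline M\ge\delta-\iota$.

By (6), the event $\overline M\ge\gamma$ contributes at most $I_t/(n-t)$ to $\mathbb E\,\mathrm{KL}(q\|p)$. On its complement, $\delta\le\min\{\sqrt{\gamma/2},\iota+\gamma\}$. Treating the cases $\iota\le\gamma$ and $\iota>\gamma$ separately gives $\delta^2\le4\gamma^2+\iota\sqrt{2\gamma}$. By (1), $\mathrm{KL}(q\|p)\le(8\gamma^2+3\sqrt\gamma\,\iota)/b$ on that event. Adding the contributions proves the theorem. □

## B CONSTRUCTIONS

In this appendix $\mathcal Y=\{0,1\}$. We write $\eta(1|i)=1/2+f(i)$, and $\|\phi\|^2$ for the average of $\phi^2$ over $\mathcal V$. Both constructions use the following Assouad-type bound.

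**Lemma 11.** *Let $f=\sum_js_j\phi_j$, with independent uniform signs $s_j$ and orthogonal functions $\phi_j$. Suppose $|f|\le1/4$ always. Then*
$$r(t)\ge\sum_{j:\ 88(t+1)\|\phi_j\|^2\le1}\|\phi_j\|^2.$$

**Proof.** Let $T^+$ be the first $t+1$ nodes, and let $x$ be an independent uniform node. If $x\in T^+$, delete $x$ from $T^+$. Otherwise delete $\pi_{t+1}$. In either case, the remaining set and $x$ are distributed as $(T,\pi_{t+1})$.

Deleting a label cannot decrease expected posterior variance. By (1) and orthogonality,
$$r(t)\ge2\,\mathbb E\,\mathrm{Var}(f(x)\mid y_{T^+},\pi,x)=2\sum_j\|\phi_j\|^2\,\mathbb E\,\mathrm{Var}(s_j\mid y_{T^+},\pi).$$
Flipping $s_j$ changes the label law at node $i$ by KL divergence at most $\frac{16}3(2\phi_j(i))^2$. Conditioning on the other signs therefore gives $I(s_j;y_{T^+}\mid\pi)\le22(t+1)\|\phi_j\|^2$. By Pinsker's inequality, the expected posterior variance of $s_j$ is at least $1-44(t+1)\|\phi_j\|^2$. This is at least $1/2$ for the indices in the statement. □

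### B.1 Hierarchical communities

**Proof of Proposition 2.** Take $2^N$ nodes and bisect them recursively. For each of the $2^h$ communities at level $h<N$, include one feature $\phi$. It equals $\alpha2^{-h/d}$ on one half of the community, the negative of this on the other half, and zero elsewhere. Choose $\alpha$ so that $\alpha\sum_{h\ge0}2^{-h/d}=1/4$. These features are orthogonal, and $|f|\le1/4$.

The levels below $h$ contain fewer than $2^h$ signs, and fixing them determines $f$ to within $O(2^{-h/d})$. Thus Assumption 3.1 holds.

Each feature at level $h$ has $\|\phi\|^2=\alpha^22^{-h(1+2/d)}$. Consider the first level that satisfies the condition of Lemma 11. For large $N$, it exists for every $t\le n$. That level contributes $\alpha^22^{-2h/d}=\Omega((t+1)^{-2/(d+2)})$. □

### B.2 Steering the posterior below dimension two

**Proof of Proposition 10.** Take $2^N$ signal nodes indexed by $\{\pm1\}^N$. Add $k$ control groups of $2^{\lfloor N/2\rfloor}$ nodes each, and split all nodes equally into training and test sets. We let $N\to\infty$ with $k$ fixed.

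Let $\chi_j$, $1\le j<2^N$, be the Walsh characters on the signal nodes, extended by zero to the control nodes. Order them so that those with $j<2^{h+1}$ depend only on the first $h+1$ coordinates. Fix $\zeta\in(0,1)$ with $2\zeta<1/d-1/2$, and put
$$\alpha_j=\alpha j^{-1/2-1/d},\qquad\beta_j=j^{-\zeta}/4,\qquad w_j=\alpha_j/(4\beta_j^2).$$
For a sufficiently small constant $\alpha$, we have $\sum_j\alpha_j\le1/4$ and $2\sum_jw_j\le1/2$. The prior has two parts.

- For each $j\le k$ and each sign $\sigma$, a *steering model* $f=\sigma\beta_j(\chi_j+\mathbf 1_{\text{group }j})$ has mass $w_j$.
- The remaining mass, at least $1/2$, is uniform on the *series models* $f=\sum_js_j\alpha_j\chi_j$.

*Learning curve.* Bayes risk is concave in the prior. Applying Lemma 11 to the series models gives $r(t)=\Omega((t+1)^{-2/(d+2)})$ for $t\le n$ and large $N$.

*Smoothness.* Put the steering models with $\beta_j\le\rho/2$ in one cell, and give each of the other $O(\rho^{-1/\zeta})$ its own cell.

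For series models we use the classical method of [20]. On the signal nodes, the block $2^h\le j<2^{h+1}$ of the series is a vector with $D_h=2^{h+1}$ entries and mean square at most $2^{-2h/d}$. Fix $h_0$. Round these entries toward zero to multiples of
$$\rho_h=2^{-h_0/d-\zeta|h-h_0|}.$$
The resulting integer vector has $\ell_1$ norm at most its squared $\ell_2$ norm, and hence at most $M_h=D_h2^{-2h/d}/\rho_h^2$. The logarithm of the number of such vectors is at most
$$\ln\binom{2D_h+\lfloor M_h\rfloor}{\lfloor M_h\rfloor}\le C(1+|h-h_0|)\min\{D_h,M_h\}.$$
For $h>h_0$, we have $M_h=2^{h_0+1}2^{-(h-h_0)(2/d-1-2\zeta)}$. The sum of these logarithms over all $h$ is therefore $O(2^{h_0})$. Models with the same roundings differ by at most $2\sum_h\rho_h=O(2^{-h_0/d})$. This proves Assumption 3.1 with $a$ independent of $k$ and $N$.

*Pruning.* For fixed $k$, the vector of the first $k$ Walsh coefficients takes finitely many values. It identifies either the true steering model or the signs $s_1,\dots,s_k$ of the true series model. By Chebyshev's inequality, empirical correlations on the training set recover this vector with probability $1-o(1)$.

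With probability $1-o(1)$, every control group also contains at least $k$ training nodes of each label. The loss at a node is at most $\ln4$, so failure events and control test nodes together contribute $o(1)$.

Suppose first that the truth is the steering model $(j,\sigma)$. Keep $k$ nodes of group $j$ that carry the label this model favors. All other models then have total posterior mass at most $(1+2\beta_j)^{-k}/w_j$. Uniformly in $j\le k$, this decays faster than any power of $k$.

Suppose instead that the truth is a series model. From each group $j$, keep one node with label $(1+s_j)/2$. Every series model has likelihood $2^{-k}$, and the steering model $(j,\sigma)$ has likelihood $2^{-k}(1+2\sigma s_j\beta_j)$. The marginal likelihood is therefore $2^{-k}$.

The series models average to zero, so on the signal nodes the posterior mean of $f$ is
$$\sum_{j\le k}\sum_{\sigma=\pm1}w_j(1+2\sigma s_j\beta_j)\,\sigma\beta_j\chi_j=\sum_{j\le k}s_j\alpha_j\chi_j .$$
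These are exactly the first $k$ terms of the true series. By (1), the loss is at most $C\sum_{j>k}\alpha_j^2+o(1)$, which is $O(k^{-2/d})$ for large $N$. □
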